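\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title[Kron Reduction with Logarithmic Distortion]{Kron Reduction of
Non-Homogeneous\\ Electrical Networks with Logarithmic Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kron reduction is valid in the time domain when all the lines of a network
have the same ratio of resistance to inductance. We bound what is lost
without this assumption. If the ratios are positive and differ by at most a
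factor $\kappa$, the network can be replaced by RL lines, possibly in
parallel, joining its $n$ boundary vertices. The terminal admittance $Y(s)$
is preserved as a quadratic form, for all $s>0$, up to the factor
$\min\{1+\ln\kappa,\,C\ln^2 n\}$, where $C$ is an absolute constant. As a
bound in $\kappa$ alone, the order $\ln\kappa$ is optimal. In the same
sense, every network of linear passive components has an RLC reduction with
factor $C\ln^2 n$, and a factor of order $\ln n$ cannot always be avoided.
\end{abstract}

\maketitle

\section{Introduction}

The generators of a power system are attached to a small fraction of its
buses. Kron reduction eliminates the other buses and leaves a network of
equivalent lines between the generators. In sinusoidal steady state this
amounts to taking a Schur complement. A transient, however, involves many
time scales, and the same equivalent lines have to serve for all of them.

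Caliskan and Tabuada~\cite{CT} showed that such lines exist for
\emph{homogeneous} networks, in which the constitutive relations of all the
edges agree up to scaling. For short transmission lines this means that the
ratio of resistance to inductance is the same everywhere. Networks that mix
cables, overhead lines and voltage levels do not satisfy this assumption.
One can still take the Schur complement at every value of the Laplace
variable $s$, but the resulting edges are in general not RL lines, and they
need not be passive. This raises the question of how far an arbitrary
network can be from one that has no internal vertices and is made of
physical lines.

We show that this distance is logarithmic. We measure it by the
\emph{distortion}, which is the factor up to which the terminal admittances
of the two networks agree as quadratic forms for real $s>0$. The reduced
network may contain parallel lines, and no current is injected at the
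eliminated vertices. For networks with $n$ boundary vertices, any number of
internal vertices and any topology, we prove the following statements.
\begin{enumerate}
\item An RL network whose ratios lie in $[\alpha,\beta]\subset(0,\infty)$
has a reduction by RL lines with ratios in $[\alpha,\beta]$ and distortion
$\min\{1+\ln\kappa,\,C\ln^2n\}$, where $\kappa=\beta/\alpha$.
\item For a ring feeder with $\kappa=n^2$, every reduction by RL lines has
distortion at least a constant multiple of $\ln\kappa$.
\item Every network of linear passive components has a reduction by RLC
branches with distortion $C\ln^2n$, whatever its element values are. When
$n$ is a power of two, there is a radial RL circuit for which every passive
reduction has distortion larger than $\frac12\log_2n$.
\end{enumerate}
For comparison, giving all the lines a common ratio and then
applying~\cite{CT} yields distortion $\kappa$. Distortion compares powers,
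and it is not a small error bound on individual waveforms. In case (1) it
controls the power drawn at every instant of a step transient from rest, as
well as the apparent power at every frequency.

The graph theory of Kron reduction is developed in~\cite{DB}. Exact
reduction in the time domain was obtained for circuits with one kind of
element in~\cite{vdS}, for homogeneous RL networks in~\cite{CT0}, and for
homogeneous networks of any order in~\cite{CT}. Two methods for
non-homogeneous RL networks are closest to our work. The model
of~\cite{Singh} is exact, but its order is the number of edges minus the
number of internal vertices, and it is not a network of lines between
boundary vertices. The hybrid reduction of~\cite{Tucci} is such a network,
but it matches the steady state at one frequency only, and its element
values can be negative. We know of no earlier distortion bound for passive
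reductions that is logarithmic in $\kappa$ or polylogarithmic in $n$.

Eliminating vertices up to a factor, and studying the best factor by
duality, are ideas from the theory of cut and flow
sparsifiers~\cite{Moitra,MM}. Our key lemma is an analogue for Laplacian
matrices of the decomposition of a quasi-concave function into elementary
ones, which is basic in interpolation theory~\cite{BK}. Its proof uses a
storage function in the spirit of~\cite{Willems}. That function is built
from posterior means under Gaussian observations, as in stochastic
localization~\cite{Eldan}, and from the identity between estimation error
and relative entropy~\cite{Duncan,Verdu}.

\section{Notation and Definitions}

Throughout, $n\ge2$ and $\bar n=\{1,\ldots,n\}$. The letter $C$ denotes
absolute constants, and $a\lesssim b$ means $a\le Cb$. For symmetric
matrices, $L\preceq L'$ means that $L'-L$ is positive semidefinite.

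A \textit{Laplacian} on $\bar n$ is a symmetric matrix $L$ with zero row
sums whose \textit{weights} $c(e)=-L_{ij}$, indexed by the pairs
$e=\{i,j\}$ of distinct vertices, are nonnegative. For a map $x$ from
$\bar n$ to a Hilbert space we write
$$|x|_e=\|x(i)-x(j)\|,\qquad L[x]=\sum_e c(e)\,|x|_e^2 .$$
For scalar $x$ we have $L[x]=x^TLx$. Summing over coordinates shows that
$L\preceq L'$ implies $L[x]\le L'[x]$ for vector-valued $x$ too.

We use two lemmas. The first is the static form of Kron reduction together
with Dirichlet's principle; see~\cite{vdS,DB}.

\begin{lemma}\label{kron}
Let $L$ be the Laplacian of a connected graph whose vertices are divided
into boundary vertices $\bar n$ and internal vertices. The Schur complement
$L'=L_{bb}-L_{bi}L_{ii}^{-1}L_{ib}$ is a Laplacian on $\bar n$ whose kernel
consists of the constant vectors. For $v\in\R^n$, the number $L'[v]$ is the
minimum of $L[\psi]$ over all extensions $\psi$ of $v$ to the internal
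vertices.
\end{lemma}

The second lemma removes small differences from a map without increasing
any other difference.

\begin{lemma}\label{flat}
For every $x:\bar n\to\R^n$ and every set $E$ of pairs, there is a map
$\tilde x:\bar n\to\R^n$ such that $|\tilde x|_e=0$ for $e\in E$ and, for
every pair $e$,
$$|\tilde x|_e\le|x|_e,\qquad
|x-\tilde x|_e^2\le n^2\sum_{e'\in E}|x|_{e'}^2 .$$
\end{lemma}

\textit{Proof.} It suffices to treat each coordinate separately, so let $x$
be scalar. Let $K$ be the union of the intervals with endpoints $x(i)$ and
$x(j)$, where $\{i,j\}\in E$. Define
$\tilde x(i)=\int_0^{x(i)}\mathbf 1_{\R\setminus K}$. The first two
properties are immediate. Moreover, $|x-\tilde x|_e$ is at most the length
of $K$, which is at most $\sum_{e'\in E}|x|_{e'}$. The last property follows
from the Cauchy--Schwarz inequality.\hfill$\Box$

\medskip
We call $\tilde x$ the \textit{flattening} of $x$ along $E$.

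\section{Kirchhoff's Laws and the Terminal Admittance}

We work with the generalized electrical networks of~\cite{CT}, allowing
parallel edges. A \textit{network} $\cN$ has a finite connected directed
graph with boundary vertices $\bar n$. Let $B$ be its incidence matrix, and
let $B_b$ and $B_i$ consist of the boundary and the internal rows of $B$.
Kirchhoff's laws relate the edge currents $I$, the edge voltages $V$, the
potentials $\psi=(\psi_b,\psi_i)$ and the injected currents $I_b$ by
$$B_iI=0,\qquad B_bI=I_b,\qquad V=B^T\psi .$$
Each edge $e$ has a constitutive relation
$p_e(\frac{d}{dt})I_e=q_e(\frac{d}{dt})V_e$, where $p_e$ and $q_e$ are
nonzero polynomials with nonnegative coefficients. Its \textit{admittance}
$y_e=q_e/p_e$ is positive on $(0,\infty)$, and its \textit{impedance} is
$1/y_e$.

The \textit{terminal admittance} $Y(s)$ of $\cN$ is the Schur complement of
$B\,\mathrm{diag}(y_e(s))B^T$ onto the boundary vertices. It is rational in
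$s$, so it is determined by its values for $s>0$. These values are
Laplacians by Lemma~\ref{kron}, and they have a direct meaning in the time
domain. There is exactly one trajectory with $\psi_b(t)=v\exp(st)$ in which
all the variables are multiples of $\exp(st)$. Along it we have
$I_b=Y(s)\psi_b$, and the energy supplied up to time zero is
$$\int_{-\infty}^0\psi_b^TI_b\,dt=\frac{Y(s)[v]}{2s}.$$
Thus $Y(s)$ describes the energy needed to establish a voltage pattern on
the time scale $1/s$.

An edge is \textit{passive} if its admittance $y$ maps the open right
half-plane into itself. The Schwarz--Pick lemma then gives
$|y'(s)|\le y(s)/s$ for $s>0$. Equivalently, on $(0,\infty)$,
\begin{equation}\label{passive}
sy(s)\text{ is nondecreasing and }y(s)/s\text{ is nonincreasing.}
\end{equation}

\section{Main Result}

We begin with a quantitative version of the reduction problem of~\cite{CT}.

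\begin{definition}
A \textit{reduction} of $\cN$ is a network $\hat\cN$ with the same boundary
vertices and no internal vertices. It has \textit{distortion} $D$ on an
interval $J\subseteq(0,\infty)$ if its terminal admittance satisfies
$$Y(s)\preceq\hat Y(s)\preceq D\,Y(s)\qquad\text{for all }s\in J.$$
When $J$ is not mentioned, $J=(0,\infty)$.
\end{definition}

\begin{problem}[Kron Reduction with Distortion]\label{prob}
Given $\cN$, how small can the distortion of a reduction be if its
components are of the same kind as those of $\cN$?
\end{problem}

We describe a kind of component by two reference admittances.

\begin{definition}\label{between}
Let $y_-$ and $y_+$ be admittances. The network $\cN$ \textit{lies between}
$y_-$ and $y_+$ on $J$ if, for every edge $e$ and all $s,s'\in J$, the
number $y_e(s')/y_e(s)$ lies between $y_-(s')/y_-(s)$ and
$y_+(s')/y_+(s)$. With $z=y_+/y_-$, the \textit{spread} is
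$\kappa=\sup_Jz/\inf_Jz$. A \textit{line} is an edge with impedance
$a/y_-+b/y_+$, where $a,b\ge0$ are not both zero.
\end{definition}

A homogeneous network fits this definition with $y_-=y_+$ and $\kappa=1$.
Every network whose polynomials have degree at most $\nu$ lies between
$s^{-\nu}$ and $s^{\nu}$, with finite spread on each compact interval. The
references suited to RL and to passive networks are given in
Section~\ref{application}. Our answer to Problem~\ref{prob} is the following.

\begin{theorem}\label{main}
Let $\cN$ have $n$ boundary vertices and lie between $y_-$ and $y_+$ on
$J$, with finite spread $\kappa$. Then $\cN$ has a reduction by finitely
many lines whose distortion on $J$ is
$$D=\min\{1+\ln\kappa,\ C\ln^2n\}.$$
\end{theorem}

The second bound rests on a fact about Laplacians, which we prove after the
theorem. It converts monotonicity of quadratic forms into monotonicity of
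individual weights, with a loss that does not depend on the length of the
sequence.

\begin{lemma}\label{key}
Let $W_1,\ldots,W_m$ be Laplacians of connected graphs on $\bar n$ such that
$W_k\preceq W_{k+1}\preceq2W_k$ for $k<m$. There are Laplacians
$X_1,\ldots,X_m$ such that
$$W_k\preceq\sum_{l=1}^m\min\{1,2^{k-l}\}X_l\preceq C\ln^2n\;W_k
\qquad\text{for all }k\in\bar m.$$
\end{lemma}

\textit{Proof of Theorem~\ref{main}.} Let $W=Y/y_-$. By
Definition~\ref{between} and the minimum property in Lemma~\ref{kron}, the
value of $W$ at $s'$ lies between $1$ and $z(s')/z(s)$ times its value at
$s$. Hence $W$ depends on $s$ only through $z$. Regarded as a function of
$z$, it satisfies
\begin{equation}\label{qc}
\min\{1,\sigma/z\}\,W(z)\preceq W(\sigma)\preceq\max\{1,\sigma/z\}\,W(z).
\end{equation}
Being monotone and bounded, $W$ extends to the closure
$[z_{\min},z_{\max}]$ of $z(J)$, and~(\ref{qc}) still holds there. A line
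has admittance $y_-\,z/(az+b)$. We therefore have to approximate $W(z)$ by a
finite sum of Laplacians multiplied by functions of the form $z/(az+b)$.

For the first bound, consider
\begin{equation}\label{formula}
\hat W(z)=\frac12W(z_{\min})+\frac{z}{2z_{\max}}W(z_{\max})
+\int_{z_{\min}}^{z_{\max}}\frac{z}{z+\sigma}\,W(\sigma)\,
\frac{d\sigma}{\sigma}.
\end{equation}
By~(\ref{qc}), $\hat W(z)$ is at least $W(z)$ multiplied by
$$\frac{z_{\min}}{2z}+\frac{z}{2z_{\max}}
+\int_{z_{\min}}^{z}\frac{d\sigma}{2z}
+\int_z^{z_{\max}}\frac{z\,d\sigma}{2\sigma^2}=1,$$
and at most $W(z)$ multiplied by
$$1+\int_{z_{\min}}^{z_{\max}}\frac{\max\{z,\sigma\}}{z+\sigma}\,
\frac{d\sigma}{\sigma}\le1+\frac{\kappa}{1+\kappa}\ln\kappa .$$
If $\kappa=1$ there is no integral and we are done. Otherwise, divide the
range of integration into finitely many intervals whose endpoints have ratio
at most $1+\varepsilon$. Freezing $zW(\sigma)/(z+\sigma)$ at the left
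endpoint of each interval changes it by a factor between
$(1+\varepsilon)^{-1}$ and $1+\varepsilon$. After rescaling, we obtain a
finite sum with distortion
$(1+\varepsilon)^2(1+\frac{\kappa}{1+\kappa}\ln\kappa)$. This is at most
$1+\ln\kappa$ for small $\varepsilon$.

For the second bound, let $m=1+\lfloor\log_2\kappa\rfloor$ and
$z_k=2^{k-1}z_{\min}$, and apply Lemma~\ref{key} to $W_k=W(z_k)$. Every $z$
in the range belongs to some $[z_k,2z_k]$. For this $k$ we have
$W_k\preceq W(z)\preceq2W_k$ and
$$\tfrac12\min\{1,2^{k-l}\}\le\frac{z}{z+z_l}\le2\min\{1,2^{k-l}\}.$$
Hence $4\sum_l\frac{z}{z+z_l}X_l$ lies between $W(z)$ and
$8C\ln^2n\,W(z)$.\hfill$\Box$

\medskip
\textit{Proof of Lemma~\ref{key}.} Write $\Lambda=\ln n$, and let $c_k(e)$
be the weights of $W_k$. We first pass to a dual inequality between two
families of maps $f_k$ and $g_k$. We then bound the differences of the $g_k$
by rates attached to single vertices. Finally, a dissipation inequality
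bounds these rates in terms of the $f_k$.

\medskip
\textit{Step 1: Duality.} It suffices to prove the following statement. If
the maps $f_k,g_k:\bar n\to\R^n$ satisfy
\begin{equation}\label{hyp}
\sum_k\min\{1,2^{k-l}\}|g_k|_e^2\le\sum_k\min\{1,2^{k-l}\}|f_k|_e^2
\end{equation}
for every $l\in\bar m$ and every pair $e$, then
\begin{equation}\label{dual}
\sum_kW_k[g_k]\lesssim\Lambda^2\Phi,\qquad\text{where }
\Phi=\sum_kW_k[f_k].
\end{equation}
Indeed, write $\hat W_k=\sum_l\min\{1,2^{k-l}\}X_l$, and suppose that no
choice of the $X_l$ gives $W_k\preceq\hat W_k\preceq DW_k$ for all $k$. We
work with tuples of symmetric matrices with zero row sums. The convex set of
tuples $(\hat W_k-W_k,\,DW_k-\hat W_k)_k$ misses the cone of positive
semidefinite tuples. By separation, there are positive semidefinite matrices
$G_k,F_k$ with zero row sums, not all zero, such that
$$\sum_k\operatorname{tr}G_k(\hat W_k-W_k)
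+\sum_k\operatorname{tr}F_k(DW_k-\hat W_k)\le0$$
for all Laplacians $X_l$. Write $G_k$ and $F_k$ as the Gram matrices of maps
$g_k$ and $f_k$. Letting one weight of one $X_l$ tend to infinity
gives~(\ref{hyp}). Taking all $X_l=0$ gives $D\Phi\le\sum_kW_k[g_k]$. If
$\Phi$ were zero, all the $F_k$ would vanish by connectedness, and then all
the $G_k$ would vanish by~(\ref{hyp}). Hence $\Phi>0$, and~(\ref{dual})
implies $D\lesssim\Lambda^2$.

\medskip
\textit{Step 2: Rescaled copies.} Let $U$ be the set of all
$u=(u_1,u_2)\in\mathbb Z^2$ such that $k(u)=u_1-u_2$ belongs to $\bar m$. We
order $U$ coordinatewise, write $v<u$ if $v\le u$ and $v\ne u$, and write
$u+d$ for $(u_1+d,u_2+d)$. Define
$$f_u=2^{u_1/2}f_{k(u)},\qquad g_u=2^{u_1/2}g_{k(u)},\qquad
W_u=2^{-u_1}W_{k(u)},$$
and let $c_u(e)$ be the weights of $W_u$. A \textit{chain} is a subset of
$U$ obtained by fixing one of the two coordinates. Each chain has $m$
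elements, and each $u$ belongs to two chains. The two assumptions on the
$W_k$ say precisely that
\begin{equation}\label{mono}
W_u\text{ is nonincreasing along every chain.}
\end{equation}
Define
$$\rho_u(e)=\sum_{v\le u}|g_v|_e^2
=2^{u_1+1}\sum_k\min\{1,2^{k-k(u)}\}|g_k|_e^2 .$$
This is nondecreasing in $u$, and $\rho_{u+1}=2\rho_u$. For a chain through
$u$, let $a_u(e)$ be the sum of $|f_v|_e^2$ over the elements $v\le u$ of
that chain. For the two chains through $u$, these sums are
\begin{equation}\label{twochains}
2^{u_1}\sum_{k\ge k(u)}|f_k|_e^2\qquad\text{and}\qquad
2^{u_1}\sum_{k\le k(u)}2^{k-k(u)}|f_k|_e^2 .
\end{equation}
It follows from~(\ref{hyp}) that, for every $u$ and $e$,
\begin{equation}\label{onechain}
a_u(e)\ge\rho_u(e)/4\quad\text{for at least one chain through }u.
\end{equation}

\medskip
\textit{Step 3: Rates.} Let $\eta=n^{-4}$. Set
$t_u(e)=\min\{1,\rho_u(e)\}^{1/2}$ if $\rho_u(e)>\eta$, and $t_u(e)=0$
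otherwise. We construct numbers $w_u^\mu(i)\ge0$, for $1\le\mu\le2$, that
are nondecreasing in $\mu$ and have the three properties below. For
$e=\{i,j\}$ we write $w^\mu_u(e)=w^\mu_u(i)+w^\mu_u(j)$.
\begin{enumerate}
\item[(a)] For every chain and every $i$, the sum of $w_u^\mu(i)$ over the
chain is at most $C_0\Lambda$, where $C_0$ is an absolute constant.
\item[(b)] If $\mu<\mu'$, then
$|w_u^\mu(i)-w_u^\mu(j)|\lesssim(\mu'-\mu)^{-1/2}\,t_u(e)\,w_u^{\mu'}(e)$.
\item[(c)] If $\rho_u(e)\le1$, then
$|g_u|_e^2\lesssim\sum_{d\ge1}2^{-3d/4}\,w^1_{u+d}(e)$.
\end{enumerate}

Let $\tilde g_u$ be the flattening of $g_u$ along $\{e:\rho_u(e)\le\eta\}$.
Only finitely many $v\le u$ have nonconstant $\tilde g_v$. For a fixed pair
$e$, the sum of $|g_u|_e^2$ over the elements of a chain with
$\rho_u(e)\le\eta$ is at most $\eta$. Lemma~\ref{flat} therefore gives
\begin{equation}\label{flaterror}
\sum_{u\text{ in a chain}}\max_e|g_u-\tilde g_u|_e^2\le n^4\eta=1 .
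\end{equation}

Let $\Prob_i$ be the law of the family of paths
$$Z_u(t)=t\,\tilde g_u(i)+N_u(t),\qquad u\in U,\quad 0\le t\le1,$$
where the $N_u$ are independent standard Brownian motions in $\R^n$. Let
$\E_i$ be the corresponding expectation, and let $\cF_u$ be generated by the
$Z_v$ with $v\le u$. Starting from the uniform prior on $\bar n$, let
$\pi_{u,t}$ be the posterior law of the vertex given the paths $Z_v$ with
$v<u$ and the path $Z_u$ up to time $t$. Define
$$\hat g_u(t)=\sum_j\pi_{u,t}(j)\,g_u(j).$$
Then $\hat g_u$ is a bounded $\cF_u$-measurable function of the paths, with
values in $L^2([0,1],\R^n)$. We identify vectors with constant functions in
this space. We claim that
\begin{equation}\label{mse}
\sum_{u\text{ in a chain}}\E_i\|\hat g_u-g_u(i)\|^2\le4\Lambda+2 .
\end{equation}

To prove the claim, fix $i$, let $\Delta_v(j)=\tilde g_v(j)-\tilde g_v(i)$,
and let
\begin{align*}
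M_u(t)=\frac1n\sum_j\exp\Big(&\sum_{v<u}
\big(\Delta_v(j)^TN_v(1)-\tfrac12\|\Delta_v(j)\|^2\big)\\
&+\Delta_u(j)^TN_u(t)-\tfrac t2\|\Delta_u(j)\|^2\Big).
\end{align*}
By Bayes' rule, $\pi_{u,t}(j)$ is proportional to the $j$th summand. It\^o's
formula thus gives the identity of~\cite{Duncan,Verdu} in the form
\begin{equation}\label{ito}
\E_i\ln M_u(0)-\E_i\ln M_u(1)
=\frac12\,\E_i\int_0^1\Big\|\sum_j\pi_{u,t}(j)\Delta_u(j)\Big\|^2dt .
\end{equation}
For $v<u$ we have $\E_i[M_u(0)\,|\,\cF_v]=M_v(1)$, so Jensen's inequality
gives $\E_i\ln M_u(0)\le\E_i\ln M_v(1)$. It also gives $\E_i\ln M_u(0)\le0$.
The summand $j=i$ shows that $M_u(1)\ge1/n$. Consequently, the left sides
of~(\ref{ito}) add up to at most $\Lambda$ along a chain. The vector
$\hat g_u(t)-g_u(i)$ differs from $\sum_j\pi_{u,t}(j)\Delta_u(j)$ by at most
$\max_e|g_u-\tilde g_u|_e$. Together with~(\ref{flaterror}), this
proves~(\ref{mse}).

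We now define
$$\xi_u=\|\hat g_u-\sqrt2\,\hat g_{u-1}\|,\qquad
w_u^\mu(i)=(\E_i\,\xi_u^\mu)^{2/\mu}.$$
Since $g_u=\sqrt2\,g_{u-1}$ and the shift $u\mapsto u-1$ maps chains to
chains, (a) follows from~(\ref{mse}).

For (b), let $\tau^2=\sum_{v\le u}|\tilde g_v|_e^2$. We have
$\tau^2\le\rho_u(e)$, and $\tau=0$ when $\rho_u(e)\le\eta$. Hence
$\min\{1,\tau\}\le t_u(e)$. On $\cF_u$, the variable
$H=\ln(d\Prob_j/d\Prob_i)$ is Gaussian with variance $\tau^2$ and mean
$\pm\tau^2/2$ under either law, and
$$d\Prob_j-d\Prob_i=\tanh(H/2)\,(d\Prob_i+d\Prob_j).$$
Let $r=\mu'/(\mu'-\mu)\ge2$. Since $|\tanh(H/2)|\le\min\{1,|H|\}$, the $L^r$
norm of $\tanh(H/2)$ is at most $C\sqrt r\,t_u(e)$ under either law. Writing
$w=w_u^{\mu'}(e)$, we obtain from H\"older's inequality
$$|\E_i\xi_u^\mu-\E_j\xi_u^\mu|\lesssim\sqrt r\,t_u(e)\,w^{\mu/2}.$$
Both expectations lie in $[0,w^{\mu/2}]$. On this interval the derivative of
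$x\mapsto x^{2/\mu}$ is at most $2w^{1-\mu/2}$. This proves (b).

For (c), note that $2^{-d/2}\hat g_{u+d}$ converges to $g_u(i)$ in
$L^2(\Prob_i)$ as $d\to\infty$, by~(\ref{mse}). Telescoping gives
$$\E_i\|\hat g_u-g_u(i)\|\le\sum_{d\ge1}2^{-d/2}\,\E_i\xi_{u+d},$$
and the same holds for $j$. Since $\tau\le1$, the minimum of the measures
$\Prob_i$ and $\Prob_j$ on $\cF_u$ has mass at least $1/2$. Integrating
$|g_u|_e\le\|\hat g_u-g_u(i)\|+\|\hat g_u-g_u(j)\|$ against this minimum, we
get
$$|g_u|_e\le2\sum_{d\ge1}2^{-d/2}(\E_i\xi_{u+d}+\E_j\xi_{u+d}).$$
Now (c) follows from the Cauchy--Schwarz inequality and
$\sum_d2^{-d/4}<\infty$.

\medskip
\textit{Step 4: A dissipation inequality.} For $R\ge1$ define
$$S(\mu,R)=\sum_{u\in U}\ \sum_{e:\,\rho_u(e)>\eta}
c_u(e)\min\{\rho_u(e),R\}\,w_u^\mu(e).$$
This sum is finite, because $u_1$ is bounded below on its terms,
$c_u=2^{-u_1}c_{k(u)}$, and the rates are bounded by (a). We claim that, for
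$\mu<\mu'$ and every $A\ge2C_0\Lambda$,
\begin{equation}\label{diss}
S(\mu,R)\lesssim A(\Lambda+\ln R)\,\Phi
+\frac{R\Lambda}{A(\mu'-\mu)}\,S(\mu',1).
\end{equation}

Fix a chain, and label its elements by $l=1,\ldots,m$ in increasing order.
Up to equation~(\ref{perchain}), the subscript $l$ refers to the $l$th
element of this chain. Let $\eta'=\eta/(16n^4)$, let $\tilde f_l$ be the
flattening of $f_l$ along $\{e:a_l(e)\le\eta'\}$, and let
$b_l(e)=\sum_{l'\le l}|\tilde f_{l'}|_e^2$. As in~(\ref{flaterror}), we have
$\sum_l|f_l-\tilde f_l|_e^2\le\eta/16$, so
$\sqrt{b_l(e)}\ge\sqrt{a_l(e)}-\sqrt\eta/4$. Therefore
\begin{equation}\label{ab}
b_l(e)=0\ \text{ if }a_l(e)\le\eta',\qquad
b_l(e)\ge a_l(e)/4\ \text{ if }a_l(e)\ge\eta/4 .
\end{equation}

The numbers $b_l(e)$ are squared Euclidean distances. The kernel
$(1+b_l/R)^{-1}=\int_0^\infty\exp(-t-tb_l/R)\,dt$ is a mixture of Gaussian
kernels, so it is the Gram matrix of some unit vectors $\varphi_l(i)$. Define
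$$x_l(i)=1-\frac1A\sum_{l'\le l}w_{l'}^\mu(i),\qquad
\Psi_l(i)=\sqrt R\,x_l(i)\,\varphi_l(i).$$
By (a) we have $1/2\le x_l(i)\le1$. The storage of the pair $e=\{i,j\}$ is
$$h_l(e)=|\Psi_l|_e^2=R\,|x_l|_e^2+2x_l(i)x_l(j)\gamma_l(e),
\qquad\text{where }\gamma_l=\frac{b_l}{1+b_l/R}.$$
We put $x_0=1$ and $b_0=\gamma_0=h_0=0$. Summation by parts and~(\ref{mono})
give
\begin{equation}\label{abel}
\sum_{l,e}c_l(e)\big(h_l(e)-h_{l-1}(e)\big)
=\sum_{l<m}\big(W_l[\Psi_l]-W_{l+1}[\Psi_l]\big)+W_m[\Psi_m]\ge0 .
\end{equation}

We bound the increments of the two terms of $h_l(e)$. In step $l$ the
product $x(i)x(j)$ decreases by at least $w_l^\mu(e)/(2A)$. Hence the
increment of the second term is at most
$$2\big(\gamma_l(e)-\gamma_{l-1}(e)\big)-\gamma_l(e)\,w_l^\mu(e)/A .$$
The increment of the first term is at most $2R\,|x_l|_e\,|x_l-x_{l-1}|_e$.
By (a), (b) and the monotonicity of $t_l(e)$ in $l$,
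$$|x_l-x_{l-1}|_e\lesssim\frac{t_l(e)\,w_l^{\mu'}(e)}{A\sqrt{\mu'-\mu}},
\qquad |x_l|_e\lesssim\frac{t_l(e)\,\Lambda}{A\sqrt{\mu'-\mu}}.$$
The weights $c_l(e)$ are nonnegative, so we can insert these bounds
in~(\ref{abel}). Omitting the argument $e$, we find
\begin{equation}\label{perchain}
\sum_{l,e}c_l\gamma_lw_l^\mu\lesssim
A\sum_{l,e}c_l(\gamma_l-\gamma_{l-1})
+\frac{R\Lambda}{A(\mu'-\mu)}\sum_{l,e}c_l\,t_l^2\,w_l^{\mu'} .
\end{equation}

We add~(\ref{perchain}) over all the chains. All its terms are nonnegative.
If $\rho_u(e)>\eta$, then~(\ref{onechain}) and~(\ref{ab}) show that
$\gamma_u(e)\ge\min\{\rho_u(e),R\}/32$ for one chain through $u$. So the
left sides add up to at least $S(\mu,R)/32$. The last sums on the right add
up to $2S(\mu',1)$.

In the remaining sums, the term belonging to $u$ and $e$ vanishes if
$a_u(e)\le\eta'$. In every case it is at most
$$\frac{c_u(e)|f_u|_e^2}{1+b_u(e)/R}
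=\frac{c_k(e)|f_k|_e^2}{1+b_u(e)/R},\qquad k=k(u).$$
Fix $k$, $e$ and one of the two directions of chains.
By~(\ref{twochains}), $a_u(e)$ doubles when $u$ is replaced by $u+1$. Thus
at most $1+\log_2(R/\eta')$ of the points with $k(u)=k$ satisfy
$\eta'<a_u(e)\le R$. For those with $a_u(e)>R$,~(\ref{ab}) gives
$(1+b_u(e)/R)^{-1}\le4R/a_u(e)$, and these numbers add up to at most $8$.
The remaining sums therefore add up to at most $C(\Lambda+\ln R)\Phi$. This
proves~(\ref{diss}).

\medskip
\textit{Step 5: Iteration.} For $j\ge1$ let $\mu_j=2-2^{-j}$ and
$S_j=S(\mu_j,1)$. Apply~(\ref{diss}) with $\mu=\mu_j$, $\mu'=\mu_{j+1}$,
$R=1$ and $A=C_12^j\Lambda$. If the absolute constant $C_1$ is large enough,
we obtain
$$S_j\le C2^j\Lambda^2\Phi+\tfrac14S_{j+1}.$$
Since $S_j\le S(2,1)<\infty$ for all $j$, iteration gives
$S(3/2,1)=S_1\lesssim\Lambda^2\Phi$. We use~(\ref{diss}) once more, with
$\mu=1$, $\mu'=3/2$ and $A=2C_0\Lambda\sqrt R$, to get
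\begin{equation}\label{SR}
S(1,R)\lesssim\sqrt R\,(1+\ln R)\,\Lambda^2\Phi .
\end{equation}

Finally, fix $k$ and $e$ with $|g_k|_e>0$. There is exactly one $u$ with
$k(u)=k$ and $1/2<\rho_u(e)\le1$. For $d\ge1$ it satisfies
$\rho_{u+d}(e)>\eta$ and
$c_u(e)\le2c_{u+d}(e)\min\{\rho_{u+d}(e),2^d\}$. Moreover,
$c_k(e)|g_k|_e^2=c_u(e)|g_u|_e^2$. Applying (c), summing over $k$ and $e$,
and using~(\ref{SR}), we conclude that
$$\sum_kW_k[g_k]\lesssim\sum_{d\ge1}2^{-3d/4}S(1,2^d)
\lesssim\Lambda^2\Phi\sum_{d\ge1}(1+d)2^{-d/4}\lesssim\Lambda^2\Phi .$$
This is~(\ref{dual}).\hfill$\Box$

\medskip
For a homogeneous network, Theorem~\ref{main} gives $\hat Y=Y$, which is the
conclusion of~\cite{CT} at the level of admittances. For general $\kappa$,
formula~(\ref{formula}) is an explicit construction: it connects in parallel
ordinary Kron reductions computed at different time scales.

The first example shows that the order $\ln\kappa$ cannot be improved.

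\begin{example}\label{ring}
Take $n\ge7$ internal vertices on a ring whose edges have impedance
$s+n^{-2}$. Attach a boundary vertex to each of them through the impedance
$s+1$. This network lies between $1/(s+n^{-2})$ and $1/(s+1)$, with
$\kappa=n^2$. We show that every reduction by RL lines, with arbitrary
ratios, has distortion
$$D\ge\tfrac1{70}\log_2\tfrac{n}{2\pi}.$$

Let $\theta_1=2\pi/n$, and let $\theta\in(0,2\pi)$ be a multiple of
$\theta_1$. The unit vector
$v_\theta=n^{-1/2}(\exp(\mathrm i\theta j))_{j}$ is an eigenvector of $Y(s)$
with eigenvalue
\begin{equation}\label{eig}
\Big(1+s+\frac{s+n^{-2}}{4\sin^2(\theta/2)}\Big)^{-1}.
\end{equation}
Let the line $e$ of the reduction have admittance $\hat y_e$, and let
$d_e\le n/2$ be the distance between its endpoints along the ring. Then
\begin{equation}\label{ringform}
v_\theta^*\hat Y(s)v_\theta
=\frac1n\sum_e4\sin^2(\theta d_e/2)\,\hat y_e(s).
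\end{equation}
We use $\hat Y\preceq DY$ twice. First we take traces at $s=n^{-2}$, noting
that the eigenvalues of $Y$ are at most one. Then we take $s=1$ and
$\theta=\theta_1$, for which~(\ref{eig}) is at most $\theta_1^2$ and
$\sin(\theta_1d_e/2)\ge\theta_1d_e/\pi$. This gives
$$\frac1n\sum_e\hat y_e(n^{-2})\le\frac D2,\qquad
\frac1n\sum_ed_e^2\,\hat y_e(1)\le\frac{\pi^2D}{4}.$$

Now let $\theta=2^j\theta_1\le1$ with $j\ge0$, and let $s=\theta^2$. There
are at least $\log_2(n/2\pi)$ such values, and for each of
them~(\ref{eig}) is at least $1/5$. For an RL line, $\hat y_e(s)$ is
nonincreasing and $s\hat y_e(s)$ is nondecreasing. The summand
in~(\ref{ringform}) is therefore at most $\theta^2d_e^2\hat y_e(n^{-2})$ if
$\theta d_e<1$, and at most $4\theta^{-2}\hat y_e(1)$ otherwise. Its sum over
these values of $\theta$ is at most
$\frac43\hat y_e(n^{-2})+\frac{16}3d_e^2\hat y_e(1)$. From $Y\preceq\hat Y$
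we obtain
$$\tfrac15\log_2\tfrac n{2\pi}\le
\big(\tfrac23+\tfrac{4\pi^2}3\big)D\le14D .$$
\end{example}

The second example shows that a logarithmic loss remains even if the
reduction may use passive edges of arbitrary order.

\begin{example}\label{tree}
Let $n=2^m$. The internal vertices form a complete binary tree with $n$
leaves. Each tree edge between heights $h-1$ and $h$ is a resistor of
resistance $T^{2h}$, and each leaf is joined to its own boundary vertex by a
unit inductor. We show that, for large $T$, every reduction with passive
edges has distortion larger than $m/2$.

Call the set of $2^j$ boundary vertices below a vertex of height $j$ a
$j$-block. Let $Q_j$ be the orthogonal projection that subtracts from a
vector its mean on each $j$-block, and let $s_j=T^{2j+1}$. At $s=s_j$, the
numbers $sy_e(s)$ equal one on the inductors, are at least $T$ on the tree
edges up to height $j$, and are at most $1/T$ on the other edges. The
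minimum property in Lemma~\ref{kron} shows that $s_jY(s_j)\to Q_j$ as
$T\to\infty$.

Suppose that passive reductions with distortion $m/2$ exist for arbitrarily
large $T$. Along a subsequence, the matrices $s_j\hat Y(s_j)$ converge to
Laplacians $L_j$ with
$$Q_j\preceq L_j\preceq\tfrac m2Q_j,\qquad j\in\bar m .$$
By~(\ref{passive}), each weight of $L_j$ is nondecreasing in $j$. The upper
bound forces $L_j$ to have no weight between different $j$-blocks. The lower
bound, applied to the indicator of a $(j-1)$-block, then shows that the
weight between the two halves of each $j$-block is at least $2^{j-2}$. This
accounts for a total weight of at least $n/4$ for each $j$, on disjoint sets
of pairs. Hence $\operatorname{tr}L_m\ge mn/2$, which contradicts
$\operatorname{tr}L_m\le\frac m2(n-1)$.
\end{example}

The last example explains why we allow parallel lines.

\begin{example}
Join two boundary vertices by the admittances $1/(s+1)$ and
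$\sqrt\kappa/(s+\kappa)$, whose ratios differ by the factor $\kappa$. Their
joint impedance is at most $2$ at $s=1$, at most $2\sqrt\kappa$ at
$s=\kappa$, and at least $\sqrt\kappa/2$ at $s=\sqrt\kappa$. A single line
with impedance $r+\ell s$ and $\hat Y\succeq Y$ must have $r\le2$ and
$\ell\le2/\sqrt\kappa$. Its impedance at $s=\sqrt\kappa$ is at most $4$, so
its distortion is at least $\sqrt\kappa/8$.
\end{example}

\section{Application to Passive Circuits and Power Networks}
\label{application}

By~(\ref{passive}), every network with passive edges lies between $1/s$ and
$s$. The spread on $(0,\infty)$ is infinite, but the second bound in
Theorem~\ref{main} does not involve it. An \textit{RLC branch} is a series
connection of a resistor, an inductor and a capacitor, some of which may be
absent.

\begin{corollary}\label{corpassive}
Every network with passive edges and $n$ boundary vertices has a reduction
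by finitely many RLC branches with distortion $C\ln^2n$ on $(0,\infty)$.
\end{corollary}

\textit{Proof.} By~(\ref{passive}) and Lemma~\ref{kron}, $sY(s)$ is
nondecreasing and $Y(s)/s$ is nonincreasing. Each nonzero weight of $Y(s)$
is rational, so as $s\to\infty$ it is asymptotic to a positive multiple of
$s^j$ for an integer $j\le1$. The weights with $j\le-2$ are negligible,
because $Y(s)\succeq Y(1)/s$ for $s\ge1$. Hence there are Laplacians
$L_{-1},L_0,L_1$ and a number $s_2>1$ such that $L(s)=L_{-1}/s+L_0+sL_1$
lies between $Y(s)/2$ and $2Y(s)$ for $s\ge s_2$. The matrix
$$Y_\infty(s)=\frac{s}{s^2+s_2^2}L_{-1}+\frac{s}{s+s_2}L_0+sL_1$$
is realized by RLC branches between boundary vertices. For $s\ge s_2$ it
lies between $Y(s)/4$ and $2Y(s)$. For $s\le s_2$ we have
$Y_\infty(s)\preceq(s/s_2)L(s_2)\preceq2Y(s)$. The same argument with $1/s$
in place of $s$ gives a number $s_1<1$ and RLC branches with admittance
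$Y_0$, such that $Y_0\preceq2Y$ everywhere and $Y_0\succeq Y/4$ on
$(0,s_1]$.

Apply Theorem~\ref{main} on $[s_1,s_2]$ with $y_-=1/s$ and $y_+=s$. It gives
a reduction $\hat Y$ with distortion $D\le C\ln^2n$ on this interval.
Replace each of its impedances $as+b/s$ by
$$(a+b/s_2^2)\,s+(b+as_1^2)/s,$$
and call the result $Y_1$. On $[s_1,s_2]$ we have
$\hat Y/2\preceq Y_1\preceq\hat Y$. For $s\ge s_2$ we have
$Y_1(s)\preceq(s_2/s)\hat Y(s_2)\preceq DY(s)$, and for $s\le s_1$ we have
$Y_1(s)\preceq(s/s_1)\hat Y(s_1)\preceq DY(s)$. Therefore
$4Y_0+2Y_1+4Y_\infty$ has distortion $2D+16$.\hfill$\Box$

\medskip
When $n$ is a power of two, Corollary~\ref{corpassive} and
Example~\ref{tree} place the worst-case distortion of passive Kron reduction
between $\frac12\log_2n$ and $C\ln^2n$. We have not determined its exact
order.

We turn to power networks in the short line approximation, where the edge
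$e$ has impedance $r_e+\ell_es$ with $r_e,\ell_e>0$. Here the distortion
also controls step transients and sinusoidal steady states.

\begin{corollary}\label{corRL}
Let all the ratios $r_e/\ell_e$ of an RL network lie in
$[\alpha,\beta]\subset(0,\infty)$. Let $\kappa=\beta/\alpha$ and
$D=\min\{1+\ln\kappa,\,C\ln^2n\}$.
\begin{enumerate}
\item There is a reduction with distortion $D$ by finitely many RL lines
with ratios in $[\alpha,\beta]$.
\item Apply a voltage step $\psi_b=v$ at time zero to both networks at rest.
At every time $t>0$, the power $v^TI_b(t)$ drawn by the reduction is between
$1/2$ and $2D$ times the power drawn by the original network. The same
bounds hold for the apparent power $|v^*Y(\mathrm i\omega)v|$, for every
$\omega>0$ and $v\in\mathbb C^n$.
\item There is a reduction with distortion $18D$ by at most
$4n(2+\log_2\kappa)$ RL lines with ratios in $[\alpha,\beta]$.
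\end{enumerate}
\end{corollary}

\textit{Proof.} The quotient $(s+\lambda)/(s'+\lambda)$ is monotone in
$\lambda$. Hence the network lies between $y_-=1/(s+\alpha)$ and
$y_+=1/(s+\beta)$ on $(0,\infty)$, with spread $\beta/\alpha$. The
corresponding lines have impedance $a(s+\alpha)+b(s+\beta)$, so (1) is
Theorem~\ref{main}.

For (2), let the columns of $P$ be a basis of the kernel of $B_i$.
Kirchhoff's laws give
$Y(s)=B_bP\big(P^T\mathrm{diag}(r_e+\ell_es)P\big)^{-1}P^TB_b^T$, as
in~\cite{Singh}. Simultaneous diagonalization yields
$Y(s)=\sum_hK_h/(s+\lambda_h)$ with $K_h\succeq0$ and $\lambda_h>0$. The
power after the step is
$$v^TI_b(t)=\sum_hv^TK_hv\,\frac{1-\exp(-\lambda_ht)}{\lambda_h}.$$
Since $x/(1+x)\le1-\exp(-x)\le2x/(1+x)$ for $x\ge0$, this power lies between
$Y(1/t)[v]$ and $2Y(1/t)[v]$. Next, the number
$1/(\lambda_h+\mathrm i\omega)$ has modulus at most
$\sqrt2/(\lambda_h+\omega)$, and its real part minus its imaginary part is
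at least $1/(\lambda_h+\omega)$. So $|v^*Y(\mathrm i\omega)v|$ is within a
factor $\sqrt2$ of $v^*Y(\omega)v$. The same estimates hold for the
reduction, and (2) follows from (1).

For (3), write the admittance of a line from (1) as $y_-\,z/(az+b)$. By
increasing $a$ or $b$, we can bring $b/a$ to one of the values
$2^jz_{\min}$ with $0\le j\le\lceil\log_2\kappa\rceil$, while multiplying
$az+b$ by at most two on $[z_{\min},z_{\max}]$. The lines with a given value
of $b/a$ then contribute a Laplacian $L$ times a scalar function of $s$. By
the theorem of Batson, Spielman and Srivastava~\cite{BSS}, there is a
Laplacian $L'$ with at most $4n$ nonzero weights such that
$L\preceq L'\preceq9L$. Replacing each $L$ by $2L'$ proves
(3).\hfill$\Box$

\medskip
If $v$ is the indicator of a group of boundary vertices, the power in (2) is
the total current flowing from that group into the remaining, grounded,
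boundary vertices. A single reduced network thus estimates all these
short-circuit currents during the whole transient.

Finally, Example~\ref{ring} with $n=\lfloor\sqrt\kappa\rfloor$ matches
Corollary~\ref{corRL} for large $\kappa$. Over all RL networks whose ratios
differ by at most a factor $\kappa$, the worst-case distortion of the best
reduction by RL lines is therefore of order exactly $1+\ln\kappa$.

\end{document}
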